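# Gamma limits of integral set optimization problems and the stability of their solutions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper identifies the limits of set optimization problems whose objectives are built from set-valued integrals with standard $p$-growth, take values in a finite dimensional space and are compared by the lower set order relation. Such problems need not have a set-valued limit. We prove that a subsequence always $\Gamma$-converges to a map whose values are families of sets, and we compute this map from scalar $\Gamma$-limits. No convexity or continuity of the integrands is assumed. External and internal stability of approximate solutions follow, also under perturbations of the ordering cone. For uniformly convex one-stage problems, the limit is an ordinary set optimization problem with one additional decision variable, a probability measure, and the efficient solution sets converge completely. For one-stage integrands depending only on position and gradient, we characterize all possible limits and obtain a homogenization formula.

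2020 *Mathematics Subject Classification.* 49J53, 49J45, 90C31, 35B27.

*Key words and phrases.* Set optimization, $\Gamma$-convergence, Painlevé–Kuratowski convergence, stability, homogenization.

## 1. INTRODUCTION

In set optimization, decisions are ranked by comparing their whole sets of outcomes. The lower set order relation arises, for instance, in multiobjective problems in which a first decision leaves a second one open [11]. A basic question is what becomes of the solutions when the problem is perturbed.

For the vector criterion, Huang [12] studied this question through convergence of epigraphs, and Oppezzi and Rossi [17] defined a gamma convergence of vector-valued functions. For the set criterion, Gutiérrez et al. [10] introduced external stability (limits of solutions are solutions) and internal stability (solutions are limits of solutions); see also [2, 13]. Karuna and Lalitha [14] proved both properties for perturbed objective maps by means of a gamma convergence. They pointed to the lack of a convergence theory for families of sets, and proposed perturbing the ordering cone as well. Later, Larrouy [16] obtained stability results under Gamma-cone convergence.

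These works assume that the objectives converge to a given map of the same kind. Scalar $\Gamma$-convergence does much more. Every sequence of integral functionals with standard growth has a convergent subsequence, and the limit is again an integral, however strongly the coefficients oscillate [5, 7]. To our knowledge, no such theorem is available for the set criterion. There is an obstruction: for the simplest oscillating problem, no set-valued map satisfies the external stability conclusion of [14], whichever convergence is adopted (Example 3.1).

Here we supply the theorem by letting the limit assign a family $\mathbb F(u)$ of sets to each decision $u$. For one-stage objectives $F_n(u)=\int_\Omega L_n(x,u,\nabla u)\,dx$ with standard growth, it takes the following form. Average the lower support function of $F_n(u)$ against a probability measure $\mu$ on a base of the dual cone, and call the result $\langle\mu,F_n(u)\rangle$. Then $\{F_n\}$ converges if and only if all these scalar functionals $\Gamma$-converge, and
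$$\mathbb F(u)=\big\{A:\ \langle\mu,A\rangle\ge\big(\Gamma\text{-}\lim_n\langle\mu,F_n(\cdot)\rangle\big)(u)\ \text{ for every }\mu\big\}.$$
Thus linear scalarization is exact for the passage to the limit, even though it may miss efficient solutions of nonconvex problems. Our main result, Theorem 3.1, also covers two-stage objectives, whose values need not be convex. Limits of ordinary epigraphs, or measures with any bounded number of atoms, do not determine the limit of the efficient solutions (Example 6.2).

The convexity behind the formula comes from patching sequences together on fine partitions. This idea is familiar from gradient Young measures [15] and their two-scale version [4], which describes limit energies in the periodic case. Our use of several copies of the second-stage variable is related to the vectorization scheme of [8]. Optimality conditions for multiobjective variational problems were derived through set optimization in [19].

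Section 2 fixes the setting. Section 3 contains the convergence theorems, and Section 4 derives external and internal stability. Section 5 treats uniformly convex problems. Section 6 deals with homogenization and describes the class of limits. Section 7 closes with open questions.

## 2. PRELIMINARIES

Let $Y=\mathbb R^m$ be ordered by a closed convex pointed cone $K$, and let $e\in\operatorname{int}K$. Let $K^*$ be the dual cone and $\Lambda=\{\lambda\in K^*:\langle\lambda,e\rangle=1\}$. We use the norm on $Y$ whose unit ball is the order interval $[-e,e]$. For subsets of $Y$ we write
$$A\preceq B\iff B\subseteq A+K,\qquad A\prec B\iff B\subseteq A+\operatorname{int}K,$$
and $A\sim B$ if $A\preceq B\preceq A$.

Let $\mathcal A$ be the space of nonempty compact subsets of $Y$ with the Hausdorff metric, and let $\mathcal C$ consist of its convex members. Bounded closed subfamilies of $\mathcal A$ are compact. Let $\mathcal P$ be the weak* compact space of probability measures on $\Lambda$, and put
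$$h_A(\lambda)=\min_{a\in A}\langle\lambda,a\rangle,\qquad \langle\mu,A\rangle=\int_\Lambda h_A\,d\mu .$$
This pairing is continuous on $\mathcal P\times\mathcal A$. For $A\in\mathcal C$ and $B\in\mathcal A$, the relations $A\preceq B$ and $A\prec B$ are equivalent to $h_A\le h_B$ and $h_A<h_B$ on $\Lambda$, respectively. We denote by $\rho(A,B)$ the Hausdorff distance between $A+K$ and $B+K$. On $\mathcal C$ it equals $\max_\Lambda|h_A-h_B|$.

Subsets $E_n$ of a metric space converge to $E$ in the Painlevé–Kuratowski sense if $\operatorname{Ls}E_n=\operatorname{Li}E_n=E$. Here $\operatorname{Ls}E_n$ and $\operatorname{Li}E_n$ are the closed sets of cluster points and of limits of sequences $x_n\in E_n$. In a separable space every sequence of sets has a convergent subsequence. If all convergent subsequences have the same limit, the whole sequence converges [7, Chapter 8].

Scalar functionals $I_n$ $\Gamma$-converge to $I$ if $\liminf I_n(u_n)\ge I(u)$ whenever $u_n\to u$, and each $u$ has a *recovery sequence* $u_n\to u$ with $I_n(u_n)\to I(u)$.

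Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $1<p<\infty$, and
$$S=u_0+W_0^{1,p}(\Omega;\mathbb R^N),\qquad V=v_0+W_0^{1,p}(\Omega;\mathbb R^{N'}),\qquad N'\ge0,$$
where $u_0,v_0\in W^{1,p}$. These spaces carry the $L^p$ metric, and $\|\cdot\|$ is the $L^p$ norm. A sequence of functions is called *bounded* if it is bounded in $W^{1,p}$. Bounded sequences in $S$ or $V$ have convergent subsequences there.

Throughout, $L_n(x,s,\xi)\in\mathcal A$ is a Borel map of $(x,s,\xi)\in\Omega\times\mathbb R^{N+N'}\times\mathbb R^{(N+N')\times d}$, and for some $\alpha,\beta>0$ independent of $n$,
$$L_n(x,s,\xi)\subseteq\big[\alpha|\xi|^pe,\ \beta(1+|s|^p+|\xi|^p)e\big].\tag{H}$$
For $z=(u,v)\in S\times V$, let $J_n(z)=\int_\Omega L_n(x,z,\nabla z)\,dx$ be the set of integrals of measurable selections. It belongs to $\mathcal C$, and $h_{J_n(z)}=\int_\Omega h_{L_n(x,z,\nabla z)}\,dx$ [3]. By (H) and Poincaré's inequality,
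$$J_n(z)\subseteq[\alpha\|\nabla z\|^pe,\ \beta'(1+\|\nabla z\|^p)e]$$
for some $\beta'$.

The outcomes left open by a decision $u$ form the set $\bigcup_{v\in V}J_n(u,v)$. To have compact values we put
$$F_n(u)=\operatorname{cl}\Big\{y\in\bigcup_{v\in V}J_n(u,v):\ |y|\le R(1+\|\nabla u\|^p)\Big\}.$$
By the bounds on $J_n$, we can fix $R$, independent of $n$ and $u$, so that $J_n(u,v_0)$ is retained and every omitted vector lies in $J_n(u,v_0)+K$. Thus $F_n(u)\preceq J_n(u,v)$ for every $v$, and
$$F_n(u)\subseteq\big[\alpha\|\nabla u\|^pe,\ R(1+\|\nabla u\|^p)e\big].\tag{2.1}$$
We study the problems
$$(P_n)\qquad \operatorname{Min}F_n(u)\quad\text{subject to }u\in S.$$
They are called *one-stage* if $N'=0$, in which case $F_n=J_n$.

**Definition 2.1.** Let $\varepsilon\ge0$. A point $u\in S$ is

(a) *efficient* for $(P_n)$ if $F_n(w)\preceq F_n(u)$, $w\in S$, implies $F_n(u)\preceq F_n(w)$;

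(b) *$\varepsilon$-weak efficient* for $(P_n)$ if no $w\in S$ satisfies $F_n(w)+\varepsilon e\prec F_n(u)$, and *weak efficient* if this holds with $\varepsilon=0$.

Since the values are compact, efficient points are weak efficient. The problem has the *domination property* if for every $u$ some efficient $w$ satisfies $F_n(w)\preceq F_n(u)$.

We shall use the decomposition lemma [9, Lemma 1.2]. For a bounded sequence $\{z_n\}$ there are a subsequence and functions $\tilde z_n\in W^{1,p}$ such that $\{|\nabla\tilde z_n|^p\}$ is equi-integrable and the measure of $\{(\tilde z_n,\nabla\tilde z_n)\ne(z_n,\nabla z_n)\}$ tends to zero. If $z_n\to z$ in $L^p$, then also $\tilde z_n\to z$, by Poincaré's inequality and Rellich's theorem.

## 3. CONVERGENCE OF SET-VALUED INTEGRAL MAPS

This section defines the limit and computes it.

**Definition 3.2.** Let $\mathbb F$ assign a family $\mathbb F(u)\subseteq\mathcal A$ to each $u\in S$. We write $F_n\xrightarrow{\Gamma}\mathbb F$ if the sets
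$$\operatorname{Epi}F_n=\{(u,A)\in S\times\mathcal A:F_n(u)\preceq A\}$$
converge to $\{(u,A):A\in\mathbb F(u)\}$ in the Painlevé–Kuratowski sense.

For $Y=\mathbb R$ this is scalar $\Gamma$-convergence. In view of (2.1), the definition has the following consequences.

(G1) If $u_i\to u$ and $F_{n_i}(u_i)\to A$ along a subsequence $\{n_i\}$, then $A\in\mathbb F(u)$.

(G2) If $A\in\mathbb F(u)$, there is a bounded sequence $u_n\to u$ with $F_n(u_n)\preceq A+o(1)e$.

For $k\ge1$, let $z=(u,v_1,\dots,v_k)\in S\times V^k$ and $z^j=(u,v_j)$. For $\boldsymbol\lambda\in(K^*\setminus\{0\})^k$, consider the scalar integral functional
$$I_n^{\boldsymbol\lambda}(z)=\sum_{j=1}^kh_{J_n(z^j)}(\lambda_j)=\int_\Omega\sum_{j=1}^kh_{L_n(x,z^j,\nabla z^j)}(\lambda_j)\,dx .$$
We also put
$$E_n^k=\{(z,b)\in(S\times V^k)\times Y^k:\ b_j\in J_n(z^j)+K\text{ for all }j\}.$$

The next lemma is the key step.

**Lemma 3.1.** *Suppose that $E_n^k\to E^k$, and let $E^k(z)=\{b:(z,b)\in E^k\}$. Then each $I_n^{\boldsymbol\lambda}$ $\Gamma$-converges to $I^{\boldsymbol\lambda}(z)=\inf_{b\in E^k(z)}\langle\boldsymbol\lambda,b\rangle$, and*
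$$E^k(z)=\{b:\ \langle\boldsymbol\lambda,b\rangle\ge I^{\boldsymbol\lambda}(z)\text{ for all }\boldsymbol\lambda\in(K^*\setminus\{0\})^k\}.\tag{3.1}$$

*Proof.* Order $Y^k$ by $K^k$. The set $E^k(z)$ is nonempty, closed, contained in $K^k$ and stable under addition of $K^k$.

If $b\in E^k(z)$, take $(z_n,b_n)\in E_n^k$ converging to $(z,b)$. Then $\limsup I_n^{\boldsymbol\lambda}(z_n)\le\langle\boldsymbol\lambda,b\rangle$, so the upper $\Gamma$-limit is at most $I^{\boldsymbol\lambda}$.

Next let $z_n\to z$, and let $I_n^{\boldsymbol\lambda}(z_n)$ tend to a finite limit along a subsequence. There $\{z_n\}$ is bounded by (H), and hence so are the points $b_{n,j}\in J_n(z_n^j)$ minimizing $\langle\lambda_j,\cdot\rangle$. A cluster point of $\{b_n\}$ lies in $E^k(z)$, so the limit is at least $I^{\boldsymbol\lambda}(z)$. This proves the $\Gamma$-convergence.

We claim that $E^k(z)$ is convex. Let $b,b'\in E^k(z)$ and $0<\theta<1$. There are a bounded sequence $z_n\to z$ and measurable functions $y_n:\Omega\to K^k$ with
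$$y_{n,j}(x)\in L_n(x,z_n^j,\nabla z_n^j),\qquad \int_\Omega y_n\le b+o(1).\tag{3.2}$$
Choose $z_n'$ and $y_n'$ in the same way for $b'$.

Along a subsequence, replace $z_n$ by the function given by the decomposition lemma, and redefine $y_n$ as an arbitrary measurable selection on the exceptional set. The discarded part of $\int y_n$ lies in $K^k$. The new part tends to zero by (H) and equi-integrability. So (3.2) persists, although $z_n$ may lose its boundary values. Treat $z_n'$ and $y_n'$ likewise.

Now $\{y_n\}$ and $\{y_n'\}$ are equi-integrable. Along a further subsequence they converge weakly in $L^1$ to functions $y$ and $y'$ with $\int y\le b$ and $\int y'\le b'$. Put $\bar b=\theta\int y+(1-\theta)\int y'$ and fix $\delta>0$.

Let $U$ and $U'$ be the subsets of $\Omega$ on which the fractional part of $ix_1$ lies in $(0,\theta)$ and in $(\theta,1)$, respectively. As the integer $i$ tends to infinity, their indicators converge weak* to $\theta$ and $1-\theta$. Fix $i$ so that
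$$\Big|\int_Uy+\int_{U'}y'-\bar b\Big|<\delta .$$
Choose $\varphi\in C_c^\infty(U)$ and $\varphi'\in C_c^\infty(U')$ with values in $[0,1]$, equal to $1$ on open sets $O$ and $O'$. By equi-integrability, we can make $D=\Omega\setminus(O\cup O')$ so small that
$$\int_D(1+|w|^p+|\nabla w|^p)<\delta\qquad\text{for }w\in\{z,z_n,z_n'\}\text{ and all }n.$$
The functions
$$w_n=z+\varphi(z_n-z)+\varphi'(z_n'-z)$$
belong to $S\times V^k$ and converge to $z$. Take a selection $y_n''$ for $w_n$ that equals $y_n$ on $O$ and $y_n'$ on $O'$. The terms of $\nabla w_n$ containing $\nabla\varphi$ or $\nabla\varphi'$ tend to zero in $L^p$. Hence (H) gives
$$\limsup_n\Big|\int_\Omega y_n''-\int_Uy_n-\int_{U'}y_n'\Big|\le c\delta ,$$
with $c$ independent of $\delta$. A cluster point of $\int y_n''$ therefore belongs to $E^k(z)$ and lies within $(c+1)\delta$ of $\bar b$. As $\delta$ is arbitrary, $\bar b\in E^k(z)$. The claim follows from $\bar b\le\theta b+(1-\theta)b'$.

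If $a\notin E^k(z)$, separation now gives $\boldsymbol\lambda\in(K^*)^k$ with $\langle\boldsymbol\lambda,a\rangle<\inf_{E^k(z)}\langle\boldsymbol\lambda,\cdot\rangle$. Since $E^k(z)\subseteq K^k$, this inequality survives the addition of a small positive multiple of a point of $\Lambda$ to each $\lambda_j$. This proves (3.1). □

We can now state the main result.

**Theorem 3.1.** *Under* (H) *the following hold.*

(i) *There is a subsequence along which $I_n^{\boldsymbol\lambda}$ $\Gamma$-converges for every $k$ and every $\boldsymbol\lambda\in(K^*\setminus\{0\})^k$.*

(ii) *If all these functionals $\Gamma$-converge, with limits $I^{\boldsymbol\lambda}$, then $F_n\xrightarrow{\Gamma}\mathbb F$. A set $A\in\mathcal A$ belongs to $\mathbb F(u)$ if and only if, for every finite subset $\{a_1,\dots,a_k\}$ of $A$, there are $v_1,\dots,v_k\in V$ such that*
$$\sum_{j=1}^k\langle\lambda_j,a_j\rangle\ge I^{\boldsymbol\lambda}(u,v_1,\dots,v_k)\quad\text{for all }\boldsymbol\lambda\in(K^*\setminus\{0\})^k.\tag{3.3}$$

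*Proof.* By a diagonal argument, $E_n^k$ converges for all $k$ along some subsequence. Lemma 3.1 gives (i).

Under the hypothesis of (ii), the lemma shows that every convergent subsequence of $\{E_n^k\}$ has the limit (3.1). Hence $E_n^k\to E^k$, and (3.3) means that $(a_1,\dots,a_k)\in E^k(u,v_1,\dots,v_k)$.

Let $(u,A)\in\operatorname{Ls}\operatorname{Epi}F_n$ and $a_1,\dots,a_k\in A$. Along a subsequence there are $u_n\to u$ and $v_{n,j}\in V$ with $a_j+o(1)e\in J_n(u_n,v_{n,j})+K$. The sequences $\{v_{n,j}\}$ are bounded by (H). Passing to convergent subsequences, we obtain (3.3).

Conversely, let $A$ satisfy the stated condition, and apply it to a finite $\delta$-net $\{a_1,\dots,a_k\}$ of $A$. Since $E^k=\operatorname{Li}E_n^k$, there is $u_n\to u$ with
$$F_n(u_n)\preceq\{a_1,\dots,a_k\}+o(1)e\preceq A+(\delta+o(1))e .$$
So $(u,A+\delta e)$ lies in the closed set $\operatorname{Li}\operatorname{Epi}F_n$. It remains to let $\delta\to0$. □

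For one-stage problems the criterion is also necessary. Put $I_n^\mu(u)=\langle\mu,F_n(u)\rangle$.

**Theorem 3.2.** *For one-stage problems satisfying* (H), *the following are equivalent:*

(i) *$\{F_n\}$ $\Gamma$-converges;*

(ii) *$\{I_n^\mu\}$ $\Gamma$-converges on $S$ for every $\mu\in\mathcal P$;*

(iii) *$\{I_n^\mu\}$ $\Gamma$-converges on $S$ for every finitely supported $\mu\in\mathcal P$.*

*The limits $\mathbb F$ and $I(\mu,\cdot)$ are related by*
$$\mathbb F(u)=\{A\in\mathcal A:\langle\mu,A\rangle\ge I(\mu,u)\ \text{for all }\mu\in\mathcal P\},\qquad I(\mu,u)=\min_{A\in\mathbb F(u)}\langle\mu,A\rangle.\tag{3.4}$$
*The minimum is attained in a compact family $\mathbb F_0(u)\subseteq\mathbb F(u)\cap\mathcal C$ independent of $\mu$. In particular, $I(\cdot,u)$ is continuous.*

*Proof.* Assume (i), and define $I(\mu,u)$ as the infimum of $\langle\mu,\cdot\rangle$ over $\mathbb F(u)$. By (G2), the upper $\Gamma$-limit of $I_n^\mu$ is at most $I(\mu,\cdot)$. Suppose that $u_n\to u$ and that $I_n^\mu(u_n)$ has a finite limit along a subsequence. By (2.1) and (G1), this limit equals $\langle\mu,A\rangle$ for a cluster point $A\in\mathbb F(u)\cap\mathcal C$ of $\{F_n(u_n)\}$. This proves (ii).

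Applied to a recovery sequence, the same argument shows that the infimum is attained. Since $I(\mu,u)\le R(1+\|\nabla u\|^p)$, (2.1) bounds the resulting set independently of $\mu$.

Clearly (ii) implies (iii). Each $I_n^{\boldsymbol\lambda}$ is a positive multiple of some $I_n^\mu$ with finitely supported $\mu$, so (iii) implies (i) by Theorem 3.1. Finally, if $\langle\mu,A\rangle\ge I(\mu,u)$ for all $\mu$, then (3.3) holds because $\langle\lambda_j,a_j\rangle\ge h_A(\lambda_j)$. Thus $A\in\mathbb F(u)$. □

The limit reduces to a set-valued map precisely when each $\mathbb F(u)$ has a least element. This can be tested as follows.

**Corollary 3.1.** *In Theorem 3.2, let $F_n\xrightarrow{\Gamma}\mathbb F$ and let $\mu\in\mathcal P$ have full support. Then $\mathbb F(u)$ has a $\preceq$-least element if and only if $I(\mu,u)=\int_\Lambda I(\delta_\lambda,u)\,d\mu(\lambda)$.*

*Proof.* If $A$ is least, then $I(\nu,u)=\langle\nu,A\rangle$ for all $\nu$, which gives the equality. Conversely, let $A\in\mathbb F_0(u)$ attain $I(\mu,u)$. The continuous functions $h_A(\lambda)\ge I(\delta_\lambda,u)$ have equal $\mu$-integrals, so they coincide. Hence $h_A\le h_B$ for all $B\in\mathbb F(u)$. □

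The next example shows that families of sets cannot be avoided.

**Example 3.1.** Let $\Omega=(0,1)$, $p=2$, $u_0(x)=x$, $K=\mathbb R^2_+$ and $L_n=\{\xi^2c(nx)\}$. Here $c$ is $1$-periodic and equals $(1,2)$ on $[0,\frac12)$ and $(2,1)$ on $[\frac12,1)$. For $\frac23<s<\frac43$, let $u_n^s\in S$ have slope $s$ in the first phase and $2-s$ in the second. It uniquely minimizes the weighted sum with weights $(\frac{3s}2-1,\,2-\frac{3s}2)$, so it is efficient. For every such $s$ we have $u_n^s\to u_0$, whereas
$$F_n(u_n^s)=\big\{\tfrac12\big(s^2+2(2-s)^2,\ 2s^2+(2-s)^2\big)\big\}.$$
These values are independent of $n$ and pairwise incomparable. Hence no single set $F(u_0)$ is the limit of all of them, even along subsequences and up to $\sim$. The conclusion of [14, Theorem 5.4] thus fails for every choice of a set-valued limit $F$.

## 4. EXTERNAL AND INTERNAL STABILITY

In this section the ordering cone is perturbed as well. Let $K_n$ be closed convex pointed cones with nonempty interior that converge to $K$ in the Painlevé–Kuratowski sense. Solutions of $(P_n)$ refer to the corresponding relations $\preceq_n$ and $\prec_n$.

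Every compact subset of $\operatorname{int}K$ lies in $\operatorname{int}K_n$ for large $n$ [18, Proposition 4.15]. Also, for compact sets, $A\prec B$ implies $A+\delta e\preceq B$ for some $\delta>0$. Consequently, if $A_n\to A$ and $B_n\to B$ in $\mathcal A$, then the following hold, also along subsequences.

(O1) If $A_n\preceq_nB_n$ for all $n$, then $A\preceq B$.

(O2) If $A\prec B$, then $A_n\prec_nB_n$ for large $n$.

Write $\mathbb F(S)=\bigcup_{w\in S}\mathbb F(w)$. A pair $(u,A)$ with $A\in\mathbb F(u)$ is *weak minimal* if no $B\in\mathbb F(S)$ satisfies $B\prec A$. It is *minimal* if $B\in\mathbb F(S)$ and $B\preceq A$ imply $B\sim A$. Minimal pairs are weak minimal.

**Theorem 4.3.** *Let $F_n\xrightarrow{\Gamma}\mathbb F$, let $0\le\varepsilon_n\to0$, and let $u_n$ be $\varepsilon_n$-weak efficient for $(P_n)$. Then $\{(u_n,F_n(u_n))\}$ is relatively compact in $S\times\mathcal A$, and each cluster point $(u,A)$ is a weak minimal pair. In the one-stage case, $\langle\mu,A\rangle=I(\mu,u)$ for some $\mu\in\mathcal P$.*

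*Proof.* Suppose that $t_n=\|\nabla u_n\|^p\to\infty$ along a subsequence. By (2.1) we may assume that $F_n(u_n)/t_n\to D\subseteq\alpha e+K$. On the other hand, $(F_n(u_0)+\varepsilon_ne)/t_n\to\{0\}$. Then (O2) contradicts the choice of $u_n$. So $\{u_n\}$ is bounded, which gives compactness.

By (G1), $A\in\mathbb F(u)$. Suppose that $B\in\mathbb F(w)$ and $B\prec A$, and take $w_n\to w$ as in (G2). Along a further subsequence $F_n(w_n)\to B'\preceq B$, so $B'\prec A$. By (O2), $F_n(w_n)+\varepsilon_ne\prec_nF_n(u_n)$ for large $n$, a contradiction.

In the one-stage case, let $\delta\ge0$ be the minimum of $\langle\mu,A\rangle-I(\mu,u)$ over $\mathcal P$. By (3.4), $A-\delta e\in\mathbb F(u)$. Weak minimality forces $\delta=0$. □

The last assertion says that a convergent subsequence of solutions is a recovery sequence for a single linear scalarization, although its terms need not minimize any.

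**Theorem 4.4.** *Let $F_n\xrightarrow{\Gamma}\mathbb F$, let $(u,A)$ be a minimal pair, and let $0<\varepsilon_n\to0$. For large $n$ there are $\varepsilon_n$-weak efficient points $w_n$ of $(P_n)$ with $\rho(F_n(w_n),A)\to0$. If each $(P_n)$ has the domination property, the points $w_n$ can be chosen efficient.*

*Proof.* Take $u_n\to u$ as in (G2). We first find $w_n$ of the required kind with
$$F_n(w_n)\preceq_nF_n(u_n).\tag{4.1}$$
Under the domination property this is immediate.

In general, (2.1) shows that the vectors $(y+e)/(1+\|\nabla w\|^p)$, with $y\in F_n(w)$ and $w\in S$, lie in a fixed compact subset of $\operatorname{int}K$. So for large $n$, the cone $K_n$ contains $e$ and all these vectors $y+e$. Starting from $u_n$, replace the current point by one that improves it as in Definition 2.1(b), for as long as this is possible. After $j$ steps, a fixed $b\in F_n(u_n)$ satisfies $b+e-j\varepsilon_ne\in K_n$. Since $K_n$ is closed and $-e\notin K_n$, the process stops. Its last point is the required $w_n$.

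If $\{w_n\}$ were unbounded, we could divide (4.1) by $\|\nabla w_n\|^p$ and use (O1) to obtain $0\in\alpha e+K$, which is false. Thus every subsequence has a further subsequence along which $(w_n,F_n(w_n))\to(w,B)$ and $F_n(u_n)$ converges. By (G1) and (O1),
$$B\in\mathbb F(w),\qquad B\preceq A.\tag{4.2}$$
Minimality gives $B\sim A$. □

These two arguments follow the pattern of [10, 13, 14]. The difference is that the convergence hypothesis is now automatic along a subsequence, and the limit is given by Theorem 3.1.

## 5. COMPLETE CONVERGENCE FOR CONVEX PROBLEMS

We now consider one-stage problems with $K_n=K$ that satisfy the uniform convexity condition
$$(s,\xi)\mapsto h_{L_n(x,s,\xi)}(\lambda)-\alpha|\xi|^p\ \text{ is convex for all }n,\ x\text{ and }\lambda\in\Lambda.\tag{U}$$
We extend $I(\cdot,u)$ to positive measures by homogeneity. Equivalent sets are identified, and pairs $(u,A)$ carry the distance $\|u-u'\|+\rho(A,A')$.

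**Theorem 5.5.** *For one-stage problems satisfying* (H) *and* (U), *let $F_n\xrightarrow{\Gamma}\mathbb F$. Then the following hold.*

(i) *For each $(u,\mu)\in S\times\mathcal P$ there is a convex set $F_\infty(u,\mu)\in\mathbb F(u)$ with*
$$h_{F_\infty(u,\mu)}(\lambda)=\lim_{t\downarrow0}\frac{I(\mu+t\delta_\lambda,u)-I(\mu,u)}t,\qquad\lambda\in\Lambda.$$

(ii) *Each $I(\mu,\cdot)$ has a unique minimizer $u^\mu$. The sets $\{(u,F_n(u)):u\text{ efficient for }(P_n)\}$ converge in the Hausdorff sense to*
$$\mathcal M=\{(u^\mu,F_\infty(u^\mu,\mu)):\mu\in\mathcal P\}.$$
*The same holds for weak efficient points.*

(iii) *$\mathcal M$ is the set of minimal pairs of $\mathbb F$. It is also the set of pairs $(u,F_\infty(u,\mu))$ for which $(u,\mu)$ is efficient for the set optimization problem*
$$\operatorname{Min}F_\infty(u,\mu)\quad\text{subject to }(u,\mu)\in S\times\mathcal P.$$

*Proof.* The functions $u\mapsto h_{F_n(u)}(\lambda)$ are convex and uniformly bounded on bounded sets. Hence they are equi-Lipschitz on bounded sets for the $W^{1,p}$ norm. Moreover, $\|\cdot\|^p$ is uniformly convex on bounded subsets of $L^p$. So for bounded sequences $\{u_n\}$ and $\{w_n\}$, condition (U) shows that
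$$\tfrac12I_n^\mu(u_n)+\tfrac12I_n^\mu(w_n)-I_n^\mu\big(\tfrac{u_n+w_n}2\big)\le o(1)\tag{5.1}$$
implies
$$\|\nabla u_n-\nabla w_n\|\to0,\qquad\rho(F_n(u_n),F_n(w_n))\to0.\tag{5.2}$$
By the liminf inequality, (5.1) holds for two recovery sequences of the same point, also along a subsequence. It likewise holds for recovery sequences of two minimizers of $I(\mu,\cdot)$.

(i) Let $\mathbb F_\mu(u)=\{A\in\mathbb F(u):\langle\mu,A\rangle=I(\mu,u)\}$, and fix a recovery sequence $u_n\to u$ for $I_n^\mu$. For $A\in\mathbb F_\mu(u)$, the sequence in (G2) is another recovery sequence. So (5.2) gives $F_n(u_n)\preceq A+o(1)e$. Every cluster point of $\{F_n(u_n)\}$ belongs to $\mathbb F_\mu(u)$ and is therefore a least element of it. Call this element $F_\infty(u,\mu)$. By (5.2), it is the limit of the images of every recovery sequence or subsequence.

By (3.4), the difference quotient is at most $h_{F_\infty(u,\mu)}(\lambda)$. It is at least $h_{A_t}(\lambda)$, where $A_t\in\mathbb F_0(u)$ attains $I(\mu+t\delta_\lambda,u)$. The cluster points of $A_t$ as $t\downarrow0$ lie in $\mathbb F_\mu(u)$, and the formula follows.

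(ii) The functional $I_n^\mu$ is coercive, strictly convex and continuous in $W^{1,p}$. Its unique minimizer $u_n^\mu$ is efficient. These minimizers are bounded, so by $\Gamma$-convergence their cluster points minimize $I(\mu,\cdot)$ and the minimum values converge. The minimizer $u^\mu$ is unique by (5.2). Thus $u_n^\mu\to u^\mu$ is a recovery sequence, and every point of $\mathcal M$ is a limit of efficient pairs.

Now let $(u,A)$ be any weak minimal pair, and put
$$H=\{h\in C(\Lambda):h>h_B\text{ for some }B\in\mathbb F(S)\cap\mathcal C\}.$$
This set is open and does not contain $h_A$. It is convex: take convex combinations of sequences from (G2), and use (U) and (G1). Separating $h_A$ from $H$ gives a nonzero measure, which is positive because $H$ is stable under addition of nonnegative functions. After normalization we obtain $\mu\in\mathcal P$ with $\langle\mu,A\rangle\le\min_SI(\mu,\cdot)$. Hence
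$$u=u^\mu,\qquad A\in\mathbb F_\mu(u^\mu).\tag{5.3}$$

By Theorem 4.3, this applies to each cluster pair of $\varepsilon_n$-weak efficient points with $\varepsilon_n\to0$. The subsequence concerned is then a recovery sequence for $\mu$, so the pair lies in $\mathcal M$. We have proved Painlevé–Kuratowski convergence for both kinds of solutions. By (2.1), all weak efficient pairs lie in one compact set, so the convergence holds in the Hausdorff sense.

(iii) If $(u,A)$ is minimal, then (5.3) gives $F_\infty(u^\mu,\mu)\preceq A$, so $(u,A)\in\mathcal M$. Conversely, let $B\in\mathbb F(w)$ and $B\preceq F_\infty(u^\mu,\mu)$. Then $w=u^\mu$ and $B\in\mathbb F_\mu(u^\mu)$, so $B\sim F_\infty(u^\mu,\mu)$. Thus the pairs in $\mathcal M$ are minimal, and each $(u^\mu,\mu)$ is efficient for $F_\infty$.

Finally, let $(u,\nu)$ be efficient for $F_\infty$ and put $A=F_\infty(u,\nu)$. The derivation of (4.2) did not use minimality, so some cluster pair $(w,B)\in\mathcal M$ has $B\preceq A$. As $B$ is a value of $F_\infty$, we get $B\sim A$. Therefore $(u,A)$ is minimal. □

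## 6. HOMOGENIZATION AND THE CLASS OF LIMITS

In this section we describe the limits of one-stage problems with integrands $L_n(x,\xi)$. We use two scalar results for Borel integrands with $\alpha|\xi|^p\le f_n(x,\xi)\le\beta(1+|\xi|^p)$; see [5, Chapters 11, 12 and 14]. Quasiconvexity is meant in the sense of Morrey, and for $N=1$ it is convexity.

(S1) Along a subsequence, $\int_Uf_n(x,\nabla u)$ $\Gamma$-converges to $\int_Uf(x,\nabla u)$ on every Lipschitz domain $U\subseteq\Omega$, with or without Dirichlet data. The function $f$ is Carathéodory, quasiconvex in $\xi$, and has the same bounds.

(S2) If $f_n(x,\xi)=f_1(nx,\xi)$ with $f_1$ $\mathbb Z^d$-periodic in its first variable, the whole sequence converges, and the limit integrand is
$$(f_1)_{\rm hom}(\xi)=\inf_{j\in\mathbb N}\ \inf_{\chi\in W_0^{1,p}((0,j)^d;\mathbb R^N)}j^{-d}\int_{(0,j)^d}f_1(y,\xi+\nabla\chi)\,dy.$$
For convex $f_1$ one may instead take $j=1$ and periodic $\chi$.

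Quasiconvex integrands with these bounds are locally equi-Lipschitz in $\xi$, and their integrals are lower semicontinuous [1, 5].

**Definition 6.3.** A function $g(x,\mu,\xi)$ is *admissible* if it is measurable in $x$, continuous in $(\mu,\xi)$ and quasiconvex in $\xi$, and if for some $\alpha,\beta>0$, almost every $x$ and all $\xi$,
$$g(x,\mu,\xi)=\min_{C\in\mathcal L(x,\xi)}\langle\mu,C\rangle\qquad(\mu\in\mathcal P),$$
where $\mathcal L(x,\xi)\subseteq\mathcal C$ is a compact family of subsets of $[\alpha|\xi|^pe,\beta(1+|\xi|^p)e]$. We then put
$$\mathbb F^g(u)=\Big\{A\in\mathcal A:\ \langle\mu,A\rangle\ge\int_\Omega g(x,\mu,\nabla u)\,dx\ \text{ for all }\mu\in\mathcal P\Big\}.$$

**Theorem 6.6.** *The $\Gamma$-limits of one-stage problems with integrands $L_n(x,\xi)$ satisfying* (H), *for some $\alpha,\beta$, are exactly the maps $\mathbb F^g$ with $g$ admissible. If $L_n(x,\xi)=L(nx,\xi)$ with $L$ periodic, the whole sequence converges, with*
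$$g=g_L,\qquad g_L(\mu,\xi)=\langle\mu,L\rangle_{\rm hom}(\xi).$$

*Proof.* Put $f_n^\mu=\langle\mu,L_n\rangle$ and $D(\mu,\nu)=\sup_{A\subseteq[0,e]}|\langle\mu,A\rangle-\langle\nu,A\rangle|$. Then $D(\mu,\nu)\to0$ as $\nu\to\mu$, and
$$f_n^\mu\le(1+\beta D(\mu,\nu)/\alpha)f_n^\nu+\beta D(\mu,\nu).$$
So a subsequence on which (S1) holds for a countable dense set of measures serves for all $\mu$. Let $f^\mu$ be the limit integrands, and let $g_B(\mu,\xi)$ be the mean of $f^\mu(\cdot,\xi)$ over a ball $B\subseteq\Omega$.

Apply Theorem 3.2 on $B$ at $u(x)=\xi x$. It represents $g_B(\cdot,\xi)$ as a minimum over limits of the sets $|B|^{-1}\int_BL_n(x,\nabla u_n)\,dx$, where $\{u_n\}$ runs through recovery sequences. The mean of $|\nabla u_n|^p$ is at least $|\xi|^p$ and asymptotically at most $(\beta/\alpha)(1+|\xi|^p)$. Thus $g_B$ is admissible with constants $\alpha$ and $\beta(1+\beta/\alpha)$. In particular, the functions $g_B$ are locally equicontinuous.

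Apply Lebesgue's differentiation theorem on a countable dense set of pairs $(\mu,\xi)$. For almost every $x$, it follows that $g_{B(x,r)}$ converges locally uniformly, as $r\to0$, to a function $g(x,\cdot,\cdot)$. Quasiconvexity passes to the limit. So does the representation as a minimum, since the minimizing sets stay in a compact family. For each $\mu$ we have $g(x,\mu,\cdot)=f^\mu(x,\cdot)$ almost everywhere. By (3.4), the limit is $\mathbb F^g$. The periodic statement follows from (S2) and Theorem 3.2.

Conversely, let $g$ be admissible. Take a dense sequence $(\mu_i,\xi_i)$ with distinct $\xi_i$. By measurable selection, there are Borel maps $C_i(x)\in\mathcal C$, contained in the order interval for $\xi_i$, such that $\langle\nu,C_i(x)\rangle\ge g(x,\nu,\xi_i)$ for all $\nu$, with equality at $\nu=\mu_i$, for almost every $x$.

For $i\le n$ choose continuous functions $\theta_{n,i}(\xi)\in[0,1]$ with disjoint supports and $\theta_{n,i}(\xi_i)=1$. Take the supports so small that $|\xi-\xi_i|\le1$ and $|g(x,\nu,\xi)-g(x,\nu,\xi_i)|\le1/n$ on them. Put
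$$L_n(x,\xi)=\sum_{i\le n}\theta_{n,i}(\xi)\big(C_i(x)+\tfrac1ne\big)+\Big(1-\sum_{i\le n}\theta_{n,i}(\xi)\Big)\beta(1+|\xi|^p)e .$$
Then $\langle\nu,L_n\rangle\ge g(\cdot,\nu,\cdot)$, and after a change on a null set (H) holds with a larger $\beta$.

The first part of the proof gives a subsequence with an admissible limit integrand $\tilde g$. Test with affine functions on balls. Lower semicontinuity gives $\tilde g\ge g$, and the constant sequence $u_n(x)=\xi_ix$ gives $\tilde g(x,\mu_i,\xi_i)\le g(x,\mu_i,\xi_i)$ almost everywhere. By density, $\tilde g=g$. □

The next example shows that the number of atoms in Theorem 3.2 cannot be bounded, even if one only wants the limit of the efficient decisions.

**Example 6.2.** Fix $k\ge1$. Let $K=\mathbb R_+^2$ and $e=(1,1)$, and identify $(t,1-t)\in\Lambda$ with $t\in[0,1]$. Take smooth functions $\varphi_0,\dots,\varphi_k\ge0$ with disjoint supports and maximum $1$. For $\eta\in\{0,1\}^{k+1}$ put
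$$h_\eta(t)=(1+t(1-t))\Big(1+\delta\sum_j\eta_j\varphi_j(t)\Big).$$
For small $\delta>0$ these functions are concave. Hence $h_\eta=h_{C_\eta}$, where $C_\eta$ is the convex hull of the points $(h_\eta+(1-t)h_\eta',\ h_\eta-th_\eta')$.

Let $C^+(y)$ be $1$-periodic and equal to each $C_\eta$ with even $|\eta|=\sum\eta_j$ on an interval of length $2^{-k}$. Define $C^-(y)$ in the same way with odd $|\eta|$. On $S=W_0^{1,2}(0,1)$ consider
$$L_n^\pm(x,s,\xi)=\xi^2C^\pm(nx)+(s-1)^2C_0 .$$
Conditions (H) and (U) hold. In one dimension the homogenized coefficient is the harmonic mean, and the second term is a continuous perturbation. So
$$I^\pm(\mu,u)=\langle\mu,C_0\rangle\int_0^1\big(r^\pm(q)\,u'^2+(u-1)^2\big)\,dx,\qquad \frac1{r^\pm(q)}=2^{-k}\sum_{(-1)^{|\eta|}=\pm1}\frac1{1+\delta\,\eta\cdot q},$$
where $q_j=\int\varphi_jh_0\,d\mu\big/\int h_0\,d\mu$.

If $\mu$ has at most $k$ atoms, then some $q_j$ vanishes and $r^+(q)=r^-(q)$. By Theorem 3.1, $\mathbb F^+(u)$ and $\mathbb F^-(u)$ contain the same sets of at most $k$ points. The ordinary epigraphs $E_n^1$ also have the same limit for both sequences.

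However, as $\mu$ varies, $q$ fills the simplex $\{q\ge0:\sum q_j\le1\}$. The functions $r^\pm$ are concave, symmetric and nondecreasing. Their ranges are therefore $[1,r^\pm(q^*)]$, where $q_j^*=1/(k+1)$. With $b=\delta/(k+1)$,
$$\frac1{r^+(q^*)}-\frac1{r^-(q^*)}=2^{-k}\sum_\eta\frac{(-1)^{|\eta|}}{1+b|\eta|}=2^{-k}\int_0^1(1-t^b)^{k+1}dt>0 .$$
By Theorem 5.5, the efficient solution sets converge to $\{u_r:1\le r\le r^\pm(q^*)\}$, where $u_r\in S$ solves $-ru''+u=1$. Distinct values of $r$ give distinct functions, so the two limits differ.

Our last theorem shows that, for scalar $u$ in dimension at least three, convexity and periodicity place no further restriction on the limit, up to approximation. The use of thin connections in such dimensions follows an idea of Camar-Eddine and Seppecher [6]. Here one structure has to work for all measures $\mu$ at once.

**Theorem 6.7.** *Let $d\ge3$ and $N=1$. Every admissible function $g(\mu,\xi)$ independent of $x$ is a locally uniform limit of functions $g_L$, where each $L$ is periodic and satisfies* (H) *and* (U) *with constants depending on $L$.*

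*Proof.* Fix $\varepsilon>0$ and a closed cube $Q\subset\mathbb R^d$.

*Step 1: a finite dimensional problem.* Cover $Q$ by a rational grid on whose cells each $g(\mu,\cdot)$ oscillates by at most $\varepsilon$. At each vertex $\xi$, take a finite $\varepsilon$-net of $\mathcal L(\xi)$ and translate its members by $\varepsilon e$. List the resulting pairs as $(\xi_i,C_i)$, $1\le i\le r$. By convexity of $g(\mu,\cdot)$, the function
$$g_0(\mu,\xi)=\min\Big\{\sum_iw_i\langle\mu,C_i\rangle:\ w\ge0,\ \sum_iw_i=1,\ \sum_iw_i\xi_i=\xi\Big\}$$
satisfies $g\le g_0\le g+3\varepsilon$ on $\mathcal P\times Q$.

Let $q$ be a common denominator of the $\xi_i$, let $w_i^-=\max\{-w_i,0\}$, and put
$$g_1(\mu,\xi)=\min_{w\in\mathbb R^r}\Big[\sum_i\big(|w_i|\langle\mu,C_i\rangle+\varepsilon|w_i|^p+\omega w_i^-\big)+\omega\Big|\sum_iw_i-1\Big|+\omega\Big|\sum_iw_iq\xi_i-q\xi\Big|_1\Big].$$
Then $g_1\le g_0+\varepsilon$. As $\omega\to\infty$, the continuous functions $g_1$ increase to a limit that is at least $g_0$. By compactness we can fix $\omega$ so that $|g_1-g|\le4\varepsilon$ on $\mathcal P\times Q$.

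We have obtained a function of the form
$$g_1(\mu,\xi)=\min_{w\in\mathbb R^r}\sum_j\phi_j(\mu,\sigma_j\cdot w+b_j\cdot\xi),\qquad\phi_j(\mu,t)=\langle\mu,\Phi_j(t)\rangle,$$
with finitely many $\sigma_j\in\mathbb Z^r$ and $b_j\in\mathbb Z^d$. Each $\Phi_j(t)$ is a combination of the $C_i$ and $\{e\}$, whose coefficients are nonnegative convex functions of $t$ of growth at most $p$. For $j\le r$, the vector $\sigma_j$ is the $j$th unit vector, $b_j=0$ and $\phi_j\ge\varepsilon|t|^p$.

Since $\langle\nu,C_i\rangle\ge\varepsilon$, each approximating function $G$ constructed below satisfies
$$G(\mu,\xi)\le\Big(1+\varepsilon^{-1}\max_i|\langle\mu,C_i\rangle-\langle\nu,C_i\rangle|\Big)G(\nu,\xi).$$
Each is also convex in $\xi$. For such functions, pointwise convergence to a finite limit is uniform on $\mathcal P\times Q$. We may therefore fix $(\mu,\xi)\in\mathcal P\times\mathbb R^d$ in the estimates.

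*Step 2: a network.* Let $X=\{1,\dots,\ell\}^r$ and $X_j=\{a\in X:a+\sigma_j\in X\}$. For large $\ell$ define
$$G_\ell(\mu,\xi)=\min_{W:X\to\mathbb R}\sum_j\frac1{|X_j|}\sum_{a\in X_j}\phi_j\big(\mu,W(a+\sigma_j)-W(a)+b_j\cdot\xi\big).$$
Linear functions $W$ show that $G_\ell\le g_1$.

For a minimizer $W$, let $w_i$ be its mean increment in the $i$th coordinate direction. The first $r$ terms bound the $p$th means of these increments, and hence $w$, independently of $\ell$. Write $W(a+\sigma_j)-W(a)$ as a sum of unit increments along a fixed monotone lattice path. As $a$ runs through $X_j$, each step runs through all but a fraction $O(1/\ell)$ of the unit edges in its direction. By Hölder's inequality, the mean of $W(a+\sigma_j)-W(a)$ is $\sigma_j\cdot w+O(\ell^{-1+1/p})$. Jensen's inequality now gives $\liminf_\ell G_\ell\ge g_1$. Fix $\ell$ with $|G_\ell-g_1|\le\varepsilon$ on $\mathcal P\times Q$.

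*Step 3: a periodic medium.* Choose disjoint closed cubes $Q_a\subset(0,1)^d$ for $a\in X$. For each $j$ and $a\in X_j$, join $Q_a$ to $Q_{a+\sigma_j}+b_j$ by a smooth arc which, near each end, is a segment normal to a face. Since $d\ge3$, general position allows all these arcs and their integer translates to be disjoint and to meet the translated cubes only at their ends.

Thicken the arcs to disjoint tubes $\Psi([0,1]\times[0,1]^{d-1})$. Here $\Psi=\Psi_{a,j}(t,t')$ is a smooth embedding whose end faces $t=0$ and $t=1$ lie in faces of the two cubes. On such a tube put
$$\tau=(\partial_t\Psi)\circ\Psi^{-1},\qquad\kappa=|X_j|^{-1}\,|\det D\Psi|^{-1}\circ\Psi^{-1}.$$
For $T\ge1$ define the periodic integrand
$$L^T(y,\zeta)=T^{-1}|\zeta|^pe+\begin{cases}\{T|\zeta|^pe\}&\text{on the cubes},\\ \kappa(y)\,\Phi_j(\zeta\cdot\tau(y))&\text{on the tubes of type }j,\\ \{0\}&\text{elsewhere}.\end{cases}$$
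It satisfies (H) and (U) with $\alpha=1/T$. By (S2), $g_{L^T}(\mu,\xi)$ is the least energy per cell among functions $u$ for which $u-\xi\cdot y$ is periodic. Apart from the term $T^{-1}|\nabla u|^p$, a tube contributes
$$|X_j|^{-1}\int_{[0,1]^d}\phi_j\big(\mu,\partial_t(u\circ\Psi)\big)\,dt\,dt'.\tag{6.1}$$

Given a minimizer $W$ for $G_\ell$, let $u=W(a)+\xi\cdot z$ on $Q_a+z$ for $z\in\mathbb Z^d$, and let $u\circ\Psi$ be affine in $t$ on each tube. Extend $u-\xi\cdot y$ to a periodic Lipschitz function. The energy of $u$ is $G_\ell+O(1/T)$.

Conversely, let $u$ be a minimizer, and let $W(a)$ be its mean on $Q_a$. Then $\int_{Q_a}|\nabla u|^p=O(1/T)$. By the Poincaré and trace inequalities, the means of $u\circ\Psi_{a,j}$ on the two end faces are $W(a)+o(1)$ and $W(a+\sigma_j)+b_j\cdot\xi+o(1)$. By Jensen's inequality, (6.1) is at least
$$|X_j|^{-1}\phi_j\big(\mu,W(a+\sigma_j)-W(a)+b_j\cdot\xi+o(1)\big).$$
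The terms with $j\le r$ keep all increments of $W$ bounded. Hence $\liminf_Tg_{L^T}\ge G_\ell$.

Thus $g_{L^T}\to G_\ell$, and for large $T$ we have $|g_{L^T}-g|\le6\varepsilon$ on $\mathcal P\times Q$. □

## 7. CONCLUSION

For set optimization problems of integral type with standard growth, the existence of a variational limit need not be assumed. A limit exists along a subsequence, is computed from scalar $\Gamma$-limits, and governs external and internal stability. Its values are in general families of sets. In the uniformly convex one-stage case, one probability measure, constant throughout the domain, turns it back into an ordinary set optimization problem.

We have not characterized the class of limits of two-stage problems. We also leave open whether Theorem 6.7 holds for $d=2$, and which limits arise from convex integrands with prescribed constants $\alpha$ and $\beta$.
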